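# On the Best Coverage Accuracy of Linear Bias Correction with Conventional Standard Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust bias correction changes both the center and the standard error of a local polynomial confidence interval. We determine how much of its accuracy can be obtained by changing the center alone. We keep the conventional standard error, allow every bias estimator that is linear in the outcomes, and study worst-case two-sided coverage error conditional on a regular design. The mean and variance functions have Hölder smoothness $\beta$ and $\gamma$, and the errors have eight moments and a continuous component. For local linear regression with $2\le\beta\le4$, at interior and boundary points, the minimax rate is $n^{-\zeta/(1+\zeta)}$, where
$$\zeta=\beta-\frac{(\beta-2)(\beta-\gamma)_+}{3+(\beta-\gamma)_+}.$$
With four derivatives and a merely continuous variance this is $n^{-20/27}$. It lies strictly between the rate $n^{-12/17}$ of plug-in correction and the rate $n^{-4/5}$ of robust bias correction. For $2<\beta\le4$, conventional standard errors can match the robust rate if and only if the variance is at least as smooth as the mean. We also treat higher degrees and other critical values, and show that the exponent jumps at explicit thresholds.

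## 1 Introduction

A confidence interval built on a kernel smoother must deal with smoothing bias. The classical remedy subtracts an estimate of the bias and leaves the standard error unchanged. Hall (1992a) and Neumann (1997) found this to be less accurate than undersmoothing. Calonico, Cattaneo and Farrell (2018, henceforth CCF), building on Calonico, Cattaneo and Titiunik (2014), traced the loss to the standard error, which omits the noise in the bias estimate. Their robust standard error includes that noise, and the loss disappears.

That comparison concerns one kind of bias estimator, a plug-in estimate of a derivative. It leaves open whether a better bias estimator would make the new standard error unnecessary. The omitted variability is a variance plus a covariance term of either sign, so a well-chosen correction might cancel it. Such a correction would also leave the length of the interval unchanged.

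We answer this question for bias estimators that are linear in the outcomes. This class includes plug-in corrections, generalized jackknives and twicing, with any pilot kernels and nonrandom pilot bandwidths. Coverage is conditional on a regular design. It is evaluated in the worst case over Hölder balls for the mean and variance, and over error laws with eight moments and a continuous component. For local linear regression the findings are as follows.

1. **With a rough variance, the robust standard error is necessary.** Suppose the mean has four derivatives and the variance is only continuous, as CCF assume of it. Then no linear correction has coverage error of smaller order than $n^{-20/27}$, whereas robust bias correction achieves $n^{-4/5}$.
2. **The bound is attained.** An explicit correction achieves $n^{-20/27}$. This improves on the rate $n^{-12/17}$ obtained by balancing the terms in CCF's expansion for plug-in correction.
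3. **With a smooth variance, the robust standard error can be dispensed with.** If the variance also has four derivatives, a linear correction achieves $n^{-4/5}$ with the conventional standard error and the usual critical value. This does not continue indefinitely: however smooth both functions are, the exponent stays bounded away from one.
4. **A larger critical value helps only past a threshold.** In the setting of item 1, take the uniform kernel and an interior point, and multiply the critical value by $\lambda\ge1$. The minimax rate stays at $n^{-20/27}$ for $\lambda<1/(2^{2/3}-1)\approx1.70$. Above this value it is $n^{-4/5}$.

The closest lower bound is in Calonico, Cattaneo and Farrell (2020), who follow Hall and Jing (1995) in studying worst-case coverage error. They optimize over local polynomial intervals with uncorrected or plug-in corrected centers, and show that robust bias correction is rate optimal among them. Here the center ranges over all of its $n$ weights. Cavaliere, Gonçalves, Nielsen and Zanelli (2026) find a linear correction that shortens the robust interval by about 17%, while still adjusting the standard error. Armstrong and Kolesár (2020) keep the conventional center and standard error and enlarge the critical value. Their aim is coverage of at least the nominal level, while we follow CCF in counting errors of both signs.

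Section 2 states the results and describes the optimal correction. Section 3 concludes and lists what is not covered. All proofs are in the supplement that follows the references.

## 2 Local Polynomial Inference with Conventional Standard Errors

We observe $Y_i=m(x_i)+\varepsilon_i$ for $i=1,\dots,n$, and the target is $m(x)$ at a fixed $x\in[0,1)$. Put $D=\mathbb R$ at an interior point and $D=[0,\infty)$ at the boundary point $x=0$.

**Assumption 1 (Design).** The points $x_i\in[0,1]$ are nonrandom and may depend on $n$. There is a continuous $f>0$ on $[0,1]$ such that, whenever $n\ell_n/\log n\to\infty$,
$$\frac{\#\{i:x_i\in I\}}{n\int_If}\to1$$
uniformly over intervals $I\subset[0,1]$ of length at least $\ell_n$.

By Bernstein's inequality and the Borel–Cantelli lemma, almost every i.i.d. sequence from such a density satisfies this condition.

For $s>0$, let $l$ be the largest integer strictly below $s$. For functions on $[0,1]$ define
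$$\|g\|_s=\max_{j\le l}\|g^{(j)}\|_\infty+\sup_{y\ne y'}\frac{|g^{(l)}(y)-g^{(l)}(y')|}{|y-y'|^{s-l}}.$$
Let $\|\cdot\|_0$ be the supremum norm on continuous functions.

**Assumption 2 (Data-generating process).** Fix $\beta>0$, $\gamma\ge0$, $\bar C\ge10^3$ and $0<\underline c\le1/10$. The class $\mathcal P$ consists of all laws such that:

- the errors are independent, with $\mathbb E\varepsilon_i=0$, $\mathbb E\varepsilon_i^2=v(x_i)$ and $\mathbb E\varepsilon_i^8\le\bar C$;
- $\|m\|_\beta\le\bar C$ and $\|v\|_\gamma\le\bar C$;
- the law of each $\varepsilon_i$ is at least $\underline c$ times Lebesgue measure on $[-1,1]$.

The last requirement plays the role of Cramér's condition. The numerical bounds ensure that normal errors with variances in $[1/2,3/2]$ are allowed. As in CCF, the shape of the error law may vary across observations.

**Assumption 3 (Kernel and bandwidth).** The kernel $K\ge0$ is bounded, even, supported on $[-1,1]$, and continuous and positive on $(-1,1)$. The degree $p$ is odd. The bandwidth is nonrandom, with $h\to0$ and $nh/\log n\to\infty$.

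Write $u_i=(x_i-x)/h$ and $N=nhf(x)$, and let $\langle\cdot\rangle$ denote $N^{-1}\sum_i$. For example, $\langle Ag\rangle=N^{-1}\sum_iA_ig(x_i)$. The factor $f(x)$ is only a normalization and cancels from the estimator and its standard error. With $\mathbf r_p(u)=(1,u,\dots,u^p)'$, the local polynomial estimator is
$$\hat m=\langle WY\rangle,\qquad W_i=\mathbf e_0'\Gamma_p^{-1}\mathbf r_p(u_i)K(u_i),\qquad \Gamma_p=\langle K(u)\mathbf r_p(u)\mathbf r_p(u)'\rangle .$$
Its conventional standard error is given by
$$\widehat{\rm se}^2=N^{-1}\langle W^2\hat\varepsilon^2\rangle .$$
Here $\hat\varepsilon_i$ are the residuals from the local polynomial fit at $x$ of a fixed degree $q\ge p$, with the same $K$ and $h$. The choice $q=p$ gives the standard error that CCF use for undersmoothing and for traditional bias correction.

Fix $\alpha\in(0,1)$, $z=\Phi^{-1}(1-\alpha/2)$ and $\lambda>0$. For any nonrandom $A\in\mathbb R^n$, consider
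$$I=\big[\langle AY\rangle\pm\lambda z\,\widehat{\rm se}\big],\qquad {\rm CE}=\sup_{\mathbb P\in\mathcal P}\big|\mathbb P[m(x)\in I]-(1-\alpha)\big| .$$
The center is $\hat m$ minus the bias estimate $\langle(W-A)Y\rangle$. The main case is $\lambda=1$.

### 2.1 Generic Bounds on Coverage Error

Two features of the weights matter, the worst-case bias and the worst-case variance mismatch:
$$\mathsf B=\sup_{\|g\|_\beta\le1}|\langle Ag\rangle-g(x)|,\qquad \mathsf M=\sup_{\|g\|_\gamma\le1}|\langle(A^2-\lambda^2W^2)g\rangle| .$$
Let $d=h^{\min(\beta,q+1)}$, the order of the bias in the residuals.

**Theorem 1.** *Let Assumptions 1–3 hold, with $p$ of either parity.*

*(a) If $\max_i|A_i|=O(1)$, then ${\rm CE}=O(N^{-1}+N\mathsf B^2+\mathsf M+d^2)$.*

*(b) For arbitrary weights, if ${\rm CE}\to0$, then $N^{-1}+\mathsf M=O({\rm CE})$ and $N\mathsf B^2=O({\rm CE}+d^2)$.*

Part (b) shows that the first three sources of error cannot be made to offset one another. In particular, no linear center removes the $1/(nh)$ term, at any confidence level.

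### 2.2 Smoothness and the Minimax Rate

Let $\mathcal K(u)=\mathbf e_0'(\int_DK\mathbf r_p\mathbf r_p')^{-1}\mathbf r_p(u)K(u)$ be the equivalent kernel. Define
$$\lambda_j=\sup_{Q\ne0,\ \deg Q\le j}\frac{Q(0)}{\int_D|Q\mathcal K|},\qquad k=\min\{j\ge0:\lambda_j>\lambda\},$$
where $Q$ ranges over polynomials. By duality, $k$ is the highest order of a kernel bounded in absolute value by $\lambda|\mathcal K|$. When $\lambda=1$, we have $k=p+1$ (Lemma 1). Set
$$\zeta=\beta-\frac{(\beta-k)_+(\beta-\gamma)_+}{k+1+(\beta-\gamma)_+}.$$

**Theorem 2.** *Let Assumptions 1–3 hold. Suppose that $\min(\beta,\gamma)<2k+1$ and $2(q+1)\ge\zeta$.*

*(a) For every sequence of bandwidths and weights, $\liminf_n n^{\zeta/(1+\zeta)}\,{\rm CE}>0$.*

*(b) Suppose also that $\lambda=1$ or $\lambda\notin\{\lambda_j:j<\beta\}$. Then with $h=n^{-1/(1+\zeta)}$ there are weights for which ${\rm CE}=O(n^{-\zeta/(1+\zeta)})$.*

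When $\lambda=1$ and $\beta\le2p+2$, all the side conditions hold with $q=p$ and any $\gamma$. This includes CCF's leading cases, $\beta=p+3$ in the interior and $\beta=p+2$ at the boundary.

The loss $\beta-\zeta$ has a product form. It is positive only when there is mean smoothness that the window cannot exploit ($\beta>k$) and the variance is rougher than the mean ($\gamma<\beta$).

When both functions are very smooth, Theorem 2 does not apply. The next result shows that the rate then has a ceiling.

**Theorem 3.** *Let Assumptions 1–3 hold and $\lambda=1$. There is a finite $J$, depending only on $K$, $p$ and $D$, such that $\liminf_n n^{J/(1+J)}\,{\rm CE}>0$ for all $\beta$ and $\gamma$ and every sequence of bandwidths and weights.*

### 2.3 Comparing Conventional and Robust Standard Errors

Suppose that every bias term of order below $\beta$ is estimated from one higher-degree fit with the same kernel and bandwidth, and is subtracted from $\hat m$. The result is the local polynomial estimator of degree $\max(p,\lceil\beta\rceil-1)$. Robust Studentization uses that estimator's own weights and residuals. Theorem 1(a) then applies with $\mathsf M=0$ and $\mathsf B=O(h^\beta)$, and gives the rate $n^{-\beta/(1+\beta)}$ for every $\gamma$.

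The table lists the exponent $e$ in the rate $n^{-e}$, for $p=1$ and $\lambda=1$.

| Center | Standard error | $\beta=3$ | $\beta=4$ |
|---|---|---|---|
| Uncorrected | conventional | $2/3$ | $2/3$ |
| Plug-in correction | conventional | $9/13$ | $12/17$ |
| Best linear, $\gamma=0$ | conventional | $5/7$ | $20/27$ |
| Best linear, $\gamma=1$ | conventional | $13/18$ | $3/4$ |
| Best linear, $\gamma=2$ | conventional | $11/15$ | $16/21$ |
| Best linear, $\gamma\ge\beta$ | conventional | $3/4$ | $4/5$ |
| Bias corrected | robust | $3/4$ | $4/5$ |

The first two rows come from balancing the terms in CCF's Theorem 2(a) and (b), which are pointwise, unconditional expansions. For pilot bandwidth $b$, the second row balances $1/(nh)$, the bias $h^2b^{\beta-2}$ and the covariance term $(h/b)^3$.

For the effect of the critical value, take $p=1$, the uniform kernel and an interior point, so that $\mathcal K=1/2$ on $[-1,1]$. Let $c=2^{-1/3}$. Every cubic $Q$ satisfies
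$$(2c-1)Q(0)=\int{\rm sign}(c-|u|)\,Q\mathcal K\le\int|Q\mathcal K|,$$
with equality for $Q=c^2-u^2$. Hence $\lambda_2=\lambda_3=1/(2^{2/3}-1)$.

For $\beta=4$ and $\gamma=0$, Theorem 2 therefore gives $n^{-20/27}$ when $1\le\lambda<\lambda_2$, and $n^{-4/5}$ when $\lambda>\lambda_2$. At the 95% level the threshold is a critical value of about $3.34$. By comparison, at a common bandwidth and with constant variance, the robust interval is asymptotically only $1.5$ times as long as the conventional one.

### 2.4 The Optimal Correction and Its Bandwidths

Take $\lambda=1$ and $\beta>p+1$. When $\gamma=0$, the optimal correction estimates the bias from a polynomial fitted on $[x+b,x+2b]$, where $b\gg h$. It uses no observation from the original window, so its covariance with $\hat m$ is zero for every variance function. The pilot bandwidth has the usual estimation rate, $b\asymp n^{-1/(2\beta+1)}$. For $p=1$ and $\beta=4$, the choices are $h\asymp n^{-7/27}$ and $b\asymp n^{-1/9}$.

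When $\gamma>0$, the weights in the original window are also perturbed. The perturbation exactly offsets the added variance whenever $v$ is a polynomial of degree below $\min(\beta,\gamma)$. If $\gamma\ge\beta$, the ratio $h/b$ is held at a small constant. The construction uses $\beta$ and $\gamma$, but does not estimate $v$.

The HC1–HC3 adjustments discussed by CCF multiply each $W_i^2$ in the standard error by a nonrandom factor $1+O(N^{-1})$. This changes $\mathsf M$ by $O(N^{-1})$ and does not affect the proof of Theorem 1, so the rates are the same.

## 3 Conclusion

In the range covered by Theorem 2, with the usual critical value and $\beta>p+1$, robust standard errors improve the rate of coverage error exactly when the variance is less smooth than the mean. In that case no linear bias estimator can replace them. Otherwise the inferior rate of traditional bias correction can be repaired by changing the bias estimator alone.

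The lower bounds have two restrictions. They do not cover nonlinear centers, which could use squared residuals to rescale themselves. They are also conditional on the design, since unconditional coverage would let the weights use the covariates to randomize between intervals that overcover and undercover. We have not determined the exact rate when $\min(\beta,\gamma)\ge2k+1$, or at the thresholds excluded in Theorem 2(b).

# Supplement

## S.1 Notation and Tools

The constants $c,C>0$ may change between uses and do not depend on $n$ or on the law in $\mathcal P$. Statements hold for large $n$, and every argument also applies along subsequences. Inside $\langle\cdot\rangle$, the functions $Q,\psi,\chi,\pi$ are evaluated at $u_i$. We fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-2,2]$ and zero outside $[-3,3]$.

Let $g$ be bounded, compactly supported and almost everywhere continuous. Approximation by step functions and Assumption 1 give
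$$T^{-1}\langle g(u/T)\rangle\to\int_Dg\quad\text{if }T\ge1,\ Th\to0;\qquad \langle1\{|u|\le T\}\rangle\le CT\quad\text{for all }T\ge1.\tag{1}$$
In particular, $\max_i|W_i-\mathcal K(u_i)|\to0$. If $g$ is smooth with compact support and $\ell\le1$, then
$$\|g((\cdot-x)/\ell)\|_s\le C\ell^{-s},\tag{2}$$
where $C$ depends only on $s$ and on bounds for finitely many derivatives of $g$.

We use two inequalities of Esseen (Petrov, 1995, Chapters 1 and 5). Let $X$ have distribution function $F$ and characteristic function $\hat F$. Let $H$ be differentiable and of bounded variation, with $H(-\infty)=0$, $H(\infty)=1$ and Fourier–Stieltjes transform $\hat H$. For every $T>0$,
$$\sup|F-H|\le C\int_{-T}^T\frac{|\hat F(t)-\hat H(t)|}{|t|}\,dt+\frac{C\sup|H'|}{T},\tag{3}$$
$$\sup_y\mathbb P[|X-y|\le1/T]\le\frac CT\int_{-T}^T|\hat F(t)|\,dt.\tag{4}$$

## S.2 Bias and Variance Mismatch

**Lemma 1.** *The sequence $\lambda_j$ is nondecreasing and unbounded, and $\lambda_p=1<\lambda_{p+1}$.*

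*Proof.* Monotonicity is clear. Unboundedness follows by approximating a narrow peak at zero uniformly on $[-1,1]$ by polynomials.

Write $\mathcal K=PK$, where $P$ is a polynomial of degree at most $p$. If $\deg Q\le p$, then $Q(0)=\int_DQ\mathcal K\le\int_D|Q\mathcal K|$, with equality for $Q=P$. Thus $\lambda_p=1$.

Let $P_*$ be the monic orthogonal polynomial of degree $p+1$ for the weight $K$ on $D$. Then $\int_Du^{p+1}\mathcal K=-P_*(0)$. The zeros of $P_*$ are simple and lie in the interior of $D\cap[-1,1]$, and $P_*$ is even when $D=\mathbb R$. In both cases $P_*(0)\ne0$.

The map $t\mapsto\int_D|P-tu^{p+1}||\mathcal K|$ therefore has the nonzero derivative $-\int_Du^{p+1}\mathcal K$ at $t=0$. The value of $P-tu^{p+1}$ at $u=0$ does not depend on $t$, so $\lambda_{p+1}>1$. ∎

The next lemma is the core of the lower bound. Its weighted Cauchy–Schwarz argument is in the spirit of Carlson (1934).

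**Lemma 2.** *If $\min(\beta,\gamma)<2k+1$, then $\liminf h^{-\zeta}(\mathsf B+\mathsf M)>0$ for all weights.*

*Proof.* Suppose that $\mathsf B+\mathsf M=o(h^\zeta)$ along a subsequence. Since $\zeta>0$, the test function $g=1$ in $\mathsf M$ shows that $\langle A^2\rangle\le C$.

First let $\zeta=\beta$. For fixed $\delta>0$, (2) gives $\langle A\chi(u/\delta)\rangle\to1$. Cauchy–Schwarz and (1) bound this limit by $C\sqrt\delta$, a contradiction for small $\delta$.

Now let $\zeta<\beta$. Then $k<\beta$ and $\gamma<\beta$, so $\gamma<2k+1$. Put $R=h^{-(\beta-\gamma)/(k+1+\beta-\gamma)}$. We have $R\to\infty$, $Rh\to0$ and
$$h^\beta R^{\beta-k}=h^\gamma R^{\gamma-2k-1}=h^\zeta.\tag{5}$$
By the definition of $k$, there is a polynomial $Q$ of degree at most $k$ with
$$Q(0)>\lambda\int_D|Q\mathcal K|.\tag{6}$$
By (2) and (5), the function $Q(u)\chi(u/R)$, viewed on the original scale, has $\beta$-norm at most $CR^k(Rh)^{-\beta}=Ch^{-\zeta}$. Hence
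$$Q(0)\le\langle|AQ|\,1\{|u|\le3R\}\rangle+o(1).\tag{7}$$

*Outer region.* For $T=2,4,8,\dots$ with $T\le3R$, test $\mathsf M$ with a nonnegative smooth bump in $u/T$ that equals one on $T\le|u|\le2T$ and vanishes on $|u|\le T/2$. The bump vanishes wherever $W_i\ne0$, so
$$\langle A^2\,1\{T\le|u|\le2T\}\rangle\le C\mathsf M(Th)^{-\gamma}.$$
By Cauchy–Schwarz and (1), this shell contributes at most $C(\mathsf Mh^{-\gamma}T^{2k+1-\gamma})^{1/2}$ to (7). These bounds grow geometrically in $T$. By (5), their sum is at most $C(\mathsf Mh^{-\zeta})^{1/2}\to0$.

*Inner region.* By (5), $\mathsf M=o(h^\gamma)$. For any fixed smooth $\psi>0$, it follows that
$$\langle|AQ|\chi\rangle\le\tfrac12\langle(A^2\psi+Q^2/\psi)\chi\rangle\to\tfrac12\int_D(\lambda^2\mathcal K^2\psi+Q^2/\psi)\chi.\tag{8}$$
For $\psi=(|Q|+\delta)/(\lambda|\mathcal K|+\delta)$, the right side is at most $\lambda\int_D|Q\mathcal K|+C\delta$. Mollifying this $\psi$ changes the integral arbitrarily little.

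Thus (7) gives $Q(0)\le\lambda\int_D|Q\mathcal K|$, which contradicts (6). ∎

The first step of the next proof uses the duality of the Markov moment problem (Krein and Nudelman, 1977) and extreme-point rounding as in Beck and Fiala (1981).

**Lemma 3.** *Suppose $\bar\gamma=\min(\beta,\gamma)<2k+1$, and that $\lambda=1$ or $\lambda\notin\{\lambda_j:j<\beta\}$. Then there are uniformly bounded weights with $\mathsf B=O(h^\zeta)$ and $\mathsf M=O(h^\zeta+N^{-1})$.*

*Proof. Step 1: weights in the window.* We first find $A^0$ such that:

- $\langle A^0u^j\rangle=1\{j=0\}$ for all integers $0\le j<\min(k,\beta)$;
- $|A_i^0|\le\lambda|W_i|$ for all $i$, with equality for all but at most $k$ indices.

If $\lambda=1$ or $k=0$, take $A^0=\lambda W$. Otherwise $\lambda>\lambda_j$ for every $j<\min(k,\beta)$. By (1) and compactness of the unit sphere of polynomials, $Q(0)\le\lambda\langle|QW|\rangle$ for all $Q$ of degree below $\min(k,\beta)$, once $n$ is large.

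The right side is the support function of the set of moment vectors generated by the box $|A_i^0|\le\lambda|W_i|$. The moment equations therefore have a solution in this box. An extreme point of the solution set has at most $k$ coordinates strictly inside their bounds.

*Step 2: prescribing moments outside the window.* Let
$$R=R_0\,h^{-(\beta-\bar\gamma)/(k+1+\beta-\bar\gamma)},$$
where the constant $R_0\ge4$ is chosen below. For $T\in\{2,R\}$ and a vector $t=(t_j)_{0\le j<\beta}$, define weights $F_T[t]$ as follows. They equal a polynomial of degree below $\beta$ on $T\le u<2T$, vanish elsewhere, and satisfy $\langle F_T[t]u^j\rangle=t_j$. By (1), the rescaled Gram matrix converges to that of the monomials on $[1,2]$. Hence $F_T[t]$ is well defined and linear in $t$, and
$$\max_i|F_T[t]_i|\le C\max_j|t_j|T^{-j-1}.$$

Let $F=F_R[t]$ with $t_j=1\{j=0\}-\langle A^0u^j\rangle$. These $t_j$ are bounded and vanish for $j<k$, so $|F_i|\le CR^{-k-1}$. For a polynomial $\pi$ of degree below $\bar\gamma$, with $\pi=0$ if $\bar\gamma=0$, set
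$$A=A^0(1+\pi)+E_\pi+F,\qquad E_\pi=-F_2\big[(\langle A^0\pi u^j\rangle)_{j<\beta}\big].$$
For every $\pi$, we have $\langle Au^j\rangle=1\{j=0\}$ for all $j<\beta$.

*Step 3: matching the variance.* The three pieces of $A$ have disjoint supports, so
$$A^2-(A^0)^2=2(A^0)^2\pi+\{(A^0)^2\pi^2+E_\pi^2\}+F^2 .$$
We require $\langle\{A^2-(A^0)^2\}u^j\rangle=0$ for $j<\bar\gamma$. In terms of the coefficients of $\pi$, this system is
$$2\mathsf G\pi+\mathsf q(\pi)+\mathsf f=0 .$$
The matrix $\mathsf G$ converges to the positive definite matrix $(\lambda^2\int_D\mathcal K^2u^{j+l})_{j,l}$. The map $\mathsf q$ is homogeneous quadratic with bounded coefficients, and $\|\mathsf f\|\le CR^{\bar\gamma-2k-1}$. These constants do not depend on $R_0$.

The exponent $\bar\gamma-2k-1$ is negative. For large $R_0$, the contraction mapping theorem therefore gives a solution with $\|\pi\|\le CR^{\bar\gamma-2k-1}$. The resulting weights are bounded.

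*Step 4: the bounds.* If $k\ge\beta$, then $F=0$ and we take $\pi=0$. This gives $\mathsf B\le Ch^\beta$ and $\mathsf M\le C/N$.

If $k<\beta$, subtract the Taylor polynomial at $x$ from each test function. We obtain
$$\mathsf B\le Ch^\beta\langle|A||u|^\beta\rangle\le Ch^\beta R^{\beta-k},$$
$$\mathsf M\le\frac CN+Ch^{\bar\gamma}\langle|A^2-(A^0)^2||u|^{\bar\gamma}\rangle\le\frac CN+Ch^{\bar\gamma}R^{\bar\gamma-2k-1}.$$
The term $C/N$ accounts for the exceptional indices in Step 1. Identity (5), with $\bar\gamma$ in place of $\gamma$, completes the proof. ∎

## S.3 Edgeworth Expansions

Write $v_i=v(x_i)$, and note that $v_i\ge2\underline c/3$. Put $\sigma^2=\lambda^2N^{-1}\langle W^2v\rangle\asymp N^{-1}$ and
$$a_i=\frac{A_i}{N\sigma},\qquad \omega_i=\frac{\lambda W_i}{N\sigma},\qquad \nu=\sum_ia_i^2v_i,\qquad \eta=\frac{\langle Am\rangle-m(x)}\sigma .$$
Then $\sum\omega_i^2v_i=1$ and $|\omega_i|\le CN^{-1/2}$, and only $O(N)$ of the $\omega_i$ are nonzero. With $L=\sum a_i\varepsilon_i$ and $\hat s^2=\sum\omega_i^2\hat\varepsilon_i^2$,
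$$\mathbb P[m(x)\in I]=\mathbb P[L+\eta\le z\hat s]+\mathbb P[-L-\eta\le z\hat s]-1.\tag{9}$$
Define
$$b_1=\sum_ia_i\omega_i^2\,\mathbb E\varepsilon_i^3,\qquad b_3=\sum_ia_i^3\,\mathbb E\varepsilon_i^3,\qquad \Psi(\eta,\nu)=\Phi\Big(\frac{z-\eta}{\sqrt\nu}\Big)+\Phi\Big(\frac{z+\eta}{\sqrt\nu}\Big)-1,$$
and the quadratic forms
$$\Pi_1(s,t)=(z^2-3)s^2-6(z^2-1)st+3(z^2+1)t^2,$$
$$\Pi_2(s,t)=(z^4-10z^2+15)s^2-6(z^4-6z^2+3)st+9(z^4-2z^2-1)t^2 .$$

**Lemma 4.** *Consider laws in $\mathcal P$ for which $c\le\nu\le C$ and, for each $i$, either $\varepsilon_i$ is normal or $|a_i|\le CN^{-1/2}$.*

*(a) Uniformly over these laws,*
$$\mathbb P[m(x)\in I]=\Psi(\eta,\nu)+O\big(N^{-1}+d^2+N^{-1/2}\min(|\eta|,1)\big).$$
*If $m=0$, the term $d^2$ may be omitted.*

*(b) Let $m=0$, $v=1$ and $\nu\to1$. Under $\mathbb P_0$, let all errors be normal. Under $\mathbb P_1$, let the errors in a set $G$ of indices instead have a fixed density $\phi(1+\vartheta)$, where $|\vartheta|\le1/2$, with moments $0,1,s_3,3+s_4$. Then*
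$$\mathbb P_1[0\in I]-\mathbb P_0[0\in I]=-z\phi(z)\Big\{\frac{s_4}{12}\sum_{i\in G}\Pi_1(a_i^2,\omega_i^2)+\frac1{36}\Pi_2(b_3,b_1)\Big\}+o(N^{-1}).$$

When all the $a_i$ and $\omega_i$ are equal, part (b) reduces to the kurtosis and skewness terms for Student's statistic (Hall, 1992b, Chapter 2).

*Proof. Step 1: reduction to a sum.* Write $\mathbf r_i=\mathbf r_q(u_i)$ and $\hat\theta=\Gamma_q^{-1}\langle K(u)\mathbf r\varepsilon\rangle$. In the window, $\hat\varepsilon_i=\varepsilon_i-\mathbf r_i'\hat\theta+d_i$, where $d_i$ is nonrandom and $|d_i|\le Cd$. Let $V=\sum\omega_i^2(\varepsilon_i^2-v_i)$. Then $\hat s^2=1+V+E$, where
$$E=2\sum\omega_i^2d_i\varepsilon_i-2\hat\theta'\sum\omega_i^2\mathbf r_i\varepsilon_i+\sum\omega_i^2(d_i-\mathbf r_i'\hat\theta)^2 .$$
Define
$$U=(U_0,U_1,U_2,U_3)=\sqrt N\Big(V,\ \hat\theta,\ \sum\omega_i^2\mathbf r_i\varepsilon_i,\ d^{-1}\sum\omega_i^2d_i\varepsilon_i\Big).$$
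If $m=0$, drop $U_3$ and read $d=0$ below. The vector $U$ is a sum of $O(N)$ independent centered terms, the $i$th bounded by $CN^{-1/2}(1+\varepsilon_i^2)$. Every partial sum of these terms has a bounded fourth moment.

We have $|E|\le C(\|U\|^2/N+d^2)$, and $|\sqrt{1+y}-1-y/2|\le\min(y^2,|y|)$ for $y\ge-1$. Therefore
$$z\hat s=z+zV/2-\Delta,\qquad|\Delta|\le C(\|U\|^2/N+d^2).$$
The first event in (9) is $\{S+\Delta\le z-\eta\}$, where
$$S=\sum_i\xi_i,\qquad\xi_i=a_i\varepsilon_i-\tau_i(\varepsilon_i^2-v_i),\qquad\tau_i=z\omega_i^2/2\le C/N.$$
The second event is obtained by changing the signs of $a$ and $\eta$.

*Step 2: characteristic functions.* Let $X$ be uniform on $[-1,1]$. The vector $(X,X^2)$ has nonsingular covariance. Its characteristic function has modulus below one away from the origin, and tends to zero at infinity by van der Corput's lemma. Assumption 2 thus gives, for all real $s,s'$,
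$$|\mathbb Ee^{\mathrm i(s\varepsilon_i+s'\varepsilon_i^2)}|\le e^{-c\min(s^2,1)}.\tag{10}$$
For a normal error,
$$\mathbb Ee^{\mathrm i(s\varepsilon_i+s'\varepsilon_i^2)}=(1-2\mathrm is'v_i)^{-1/2}\exp\Big\{-\frac{s^2v_i}{2(1-2\mathrm is'v_i)}\Big\},\tag{11}$$
whose modulus is at most $e^{-cs^2}$ for bounded $s'$.

Apply (11) to the normal errors and (10) to the others. For fixed $M\ge1$ and $|t|\le MN$, we get
$$|\mathbb Ee^{\mathrm it\xi_i}|\le\exp\{-c_Ma_i^2\min(t^2,N)\}.\tag{12}$$
If an index set $H$ satisfies $\sum_Ha_i^2v_i\ge\nu/2$, then (4) with $T=N$ yields, for all $\ell\ge0$,
$$\sup_y\mathbb P\Big[\Big|\sum_H\xi_i-y\Big|\le\ell\Big]\le C(\ell+N^{-1}).\tag{13}$$

*Step 3: the size of the effect of $\Delta$.* We use a concentration argument of the kind studied by Chen and Shao (2007). Let $i_0$ be the first index at which the partial sums of $a_i^2v_i$ reach $\nu/2$. Split $U$ into its sums over $\{i<i_0\}$, $\{i>i_0\}$ and $\{i_0\}$.

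Suppose $\|U\|>M\ge3$. The largest of the three parts, say $U'$, then has $\|U'\|>M/3$, and $|\Delta|\le C(\|U'\|^2/N+d^2)$. For each of the first two parts, condition on its errors, apply (13) to the complementary indices, and use the fourth-moment bound. The third part exceeds one in norm with probability $O(N^{-2})$. Hence
$$\sup_y\mathbb P[|S-y|\le|\Delta|,\ \|U\|>M]\le CM^{-2}(N^{-1}+d^2)+CN^{-2}.\tag{14}$$
Take $M=3$, and use (13) on the event $\|U\|\le3$. This gives
$$\sup_y|\mathbb P[S+\Delta\le y]-\mathbb P[S\le y]|\le C(N^{-1}+d^2).\tag{15}$$

*Step 4: proof of (a).* Let $\kappa_j$ be the cumulants of $S$. Both $b_1$ and $b_3$ are $O(N^{-1/2})$, and
$$\kappa_2=\nu-zb_1+O(N^{-1}),\qquad\kappa_3=b_3+O(N^{-1}).$$
For $|t|\le N^{1/10}$,
$$\log\mathbb Ee^{\mathrm itS}=-\kappa_2t^2/2+\kappa_3(\mathrm it)^3/6+O(t^4/N).$$
For the nonnormal terms this follows from $\sum\mathbb E\xi_i^4\le C/N$, the sum being over those terms. For the normal terms it follows from (11), which bounds the $j$th Taylor coefficient by $C^j(a_i^2\tau_i^{j-2}+\tau_i^j)$.

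Use (12) for larger $|t|$, and apply (3) with $T=N$. With $F_\nu(y)=\Phi(y/\sqrt\nu)$, we obtain uniformly in $y$
$$\mathbb P[S\le y]=F_\nu(y)-\frac{zb_1}2F_\nu''(y)-\frac{b_3}6F_\nu'''(y)+O(N^{-1}).$$
In (9), this expansion is evaluated at $z-\eta$ and at $z+\eta$, with opposite signs of $(b_1,b_3)$. The correction terms therefore sum to $O(N^{-1/2}\min(|\eta|,1))$. Together with (15), this proves (a).

*Step 5: the expansion of $S$ in (b).* All error moments are now bounded. Let $e_i=\mathbb E\varepsilon_i^4-3$. Then
$$\kappa_2=\nu-zb_1+\frac{z^2}4\sum\omega_i^4(2+e_i),$$
$$\kappa_3=b_3-\frac{3z}2\sum a_i^2\omega_i^2(2+e_i)+O(N^{-3/2}),\qquad\kappa_4=\sum a_i^4e_i+O(N^{-3/2}).$$
Repeat Step 4 with one more cumulant, so that the remainder in the logarithm is $O(|t|^5N^{-3/2})$. Apply (3) with $T=MN$, where $M$ is arbitrarily large. Writing $\partial$ for differentiation and $\mathcal L=\frac12(\kappa_2-\nu)\partial^2-\frac16\kappa_3\partial^3$, we get
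$$\mathbb P[S\le z]=\Big(1+\mathcal L+\tfrac12\mathcal L^2+\tfrac1{24}\kappa_4\partial^4\Big)F_\nu(z)+o(N^{-1}).$$

The term $F_\nu(z)$ is common to $\mathbb P_0$ and $\mathbb P_1$. The terms of order $N^{-1/2}$ cancel in (9). In the remaining terms we may set $\nu=1$. Let $H_j$ be the Hermite polynomials at $z$, so that $\partial^j\Phi(z)=(-1)^{j-1}H_{j-1}\phi(z)$. Each tail then contributes to $\mathbb P_1-\mathbb P_0$ the amount $\phi(z)$ times
$$s_4\sum_G\Big(-\frac{z^3}8\omega_i^4+\frac{zH_2}4a_i^2\omega_i^2-\frac{H_3}{24}a_i^4\Big)-\frac{z^2H_3}8b_1^2+\frac{zH_4}{12}b_1b_3-\frac{H_5}{72}b_3^2.\tag{16}$$

*Step 6: the contribution of $\Delta$ in (b).* It suffices to work along subsequences on which the covariance matrix of $(S,U)$ converges under both laws. Then $(S,U)$ converges in law to a normal vector $(S^*,U^*)$ with ${\rm Var}\,S^*=1$. Indeed, $S=L+o_P(1)$. The $O(\sqrt N)$ indices with $|a_i|>N^{-1/4}$ contribute an exactly normal term to $L$ and $o_P(1)$ to $U$. Lyapunov's theorem applies to the other indices.

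We upgrade this to a local limit by the device of Breiman (1968, Chapter 10). Let $g$ be continuous and integrable, with compactly supported Fourier transform $\hat g$. For a fixed vector $s$,
$$N\,\mathbb E\big[g(N(S-z))e^{\mathrm is'U}\big]=\frac1{2\pi}\int\hat g(t/N)e^{-\mathrm itz}\,\mathbb Ee^{\mathrm itS+\mathrm is'U}\,dt .$$
In $tS+s'U$, the coefficient of $\varepsilon_i$ is $ta_i+t_i$ with $\sum t_i^2\le C$. The coefficient of $\varepsilon_i^2$ is bounded on the range of integration. Since $(ta_i+t_i)^2\ge t^2a_i^2/2-t_i^2$, (10) and (11) bound the integrand by $Ce^{-c\min(t^2,N)}$. The range $|t|>\sqrt N$ has length $O(N)$ and is negligible. Dominated convergence gives the limit
$$\phi(z)\,\mathbb E[e^{\mathrm is'U^*}\mid S^*=z]\int g .$$

Apply this to $g(y)=g_0(y)e^{\mathrm is_0y}$, where $s_0$ is real and $g_0$ is a strictly positive function of the same kind. By Lévy's continuity theorem,
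$$N\,\mathbb P[N(S-z)\in dy,\ U\in du]\ \longrightarrow\ \phi(z)\,dy\ \mathbb P[U^*\in du\mid S^*=z]$$
weakly on every bounded interval of $y$.

Uniformly for bounded $U$,
$$N\Delta=\mathsf D(U)+o(1),\qquad\mathsf D(U)=\frac z8U_0^2+zU_1'U_2-\frac z2U_1'\Omega U_1,$$
where $\Omega=\lim\sum\omega_i^2\mathbf r_i\mathbf r_i'$. Use the local limit on $\{\|U\|\le M\}$ and (14) on its complement, and let $M\to\infty$ through continuity points. This gives
$$N\{\mathbb P[S+\Delta\le z]-\mathbb P[S\le z]\}\to-\phi(z)\,\mathbb E[\mathsf D(U^*)\mid S^*=z].$$

The law of $(S^*,U_1^*,U_2^*)$ depends only on the error variances, so it is the same under $\mathbb P_0$ and $\mathbb P_1$. Also
$$\mathbb E[U_0^{*2}\mid S^*=z]=\lim N\Big\{\sum\omega_i^4(2+e_i)+b_1^2H_2\Big\}.$$
Thus $\Delta$ adds $-\frac z8(s_4\sum_G\omega_i^4+b_1^2H_2)$ to (16). Collecting terms and doubling for the two tails proves (b). ∎

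## S.4 Proofs of the Main Results

**Proof of Theorem 1(a).** We have
$$\nu-1=\frac{\langle(A^2-\lambda^2W^2)v\rangle}{\lambda^2\langle W^2v\rangle}.\tag{17}$$
Hence $|\nu-1|\le C\mathsf M$ and $\eta^2\le CN\mathsf B^2$ throughout $\mathcal P$. The claim is trivial unless $\mathsf M$ is small, in which case $\nu\in[1/2,2]$. It then follows from Lemma 4(a), since $|\Psi(\eta,\nu)-(1-\alpha)|\le C(\eta^2+|\nu-1|)$ and $|\eta|N^{-1/2}\le\eta^2+N^{-1}$. ∎

**Proof of Theorem 1(b).** First take $m=0$ and standard normal errors. Then $L\sim\mathcal N(0,\nu)$ and $\hat s\to1$ in probability, so ${\rm CE}\to0$ forces $\nu\to1$.

*The term $N^{-1}$.* Suppose that $N\cdot{\rm CE}\to0$ along a subsequence. Consider the probability measure with mass $\omega_i^2$ at $a_i^2/\omega_i^2$, over the indices with $\omega_i\ne0$. Its mean is at most $\nu$. A further subsequence converges weakly to a measure with mean at most one, whose support therefore contains a point $t\in[0,1]$.

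Fix a small $\delta>0$. Among the indices with $|a_i^2/\omega_i^2-t|<\delta$, let $G$ consist of those with $a_i\ge0$ or those with $a_i<0$, whichever have more mass. Then $\sum_G\omega_i^2\ge c$, $|G|\le CN$, and $|a_i|\le CN^{-1/2}$ on $G$. Hölder's inequality gives
$$\sum_G\omega_i^4\ge c/N,\qquad\sum_G|\omega_i|^3\ge c/\sqrt N .$$
In Lemma 4(b), any sufficiently small pair $(s_3,s_4)$ is available: take $\vartheta$ to be a suitable quartic on $[-1,1]$ and zero elsewhere. The resulting laws belong to $\mathcal P$.

If $\Pi_1(t,1)\ne0$, choose $s_3=0$ and $s_4\ne0$. For small $\delta$, the two coverage probabilities in Lemma 4(b) differ by at least $c/N$.

Suppose instead that
$$\Pi_1(t,1)=z^2(t^2-6t+3)+3(1+2t-t^2)=0 .$$
As $t\in[0,1]$, this forces $t>1/2$ and $z^2=3(1+2t-t^2)/(6t-t^2-3)\ge3$. Consequently
$$\Pi_2(t,1)=z^4(3-t)^2+z^2(36t-10t^2-18)+15t^2-18t-9\ \ge\ 4z^4-\tfrac52z^2-15\ >\ 0 .$$
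Choose $s_4=0$ and $s_3\ne0$. The $a_i$ have a common sign on $G$, so $|b_1|\ge c/\sqrt N$ and $|b_3/b_1-t|\le\delta$. For small $\delta$, the two coverage probabilities again differ by at least $c/N$.

Both cases contradict $N\cdot{\rm CE}\to0$. Hence $N^{-1}=O({\rm CE})$.

*The mismatch.* Take normal errors, $m=0$ and $v=1+g/2$, where $\|g\|_\gamma\le1$. Then $\nu\in[1/4,4]$, and Lemma 4(a) gives $|\nu-1|\le C({\rm CE}+N^{-1})$. Apply (17) to this $v$ and to $v=1$, and subtract the numerators. This gives $\mathsf M=O({\rm CE})$.

*The bias.* Take standard normal errors, and compare $m=0$ with any $m$ such that $\|m\|_\beta\le1$. We have $\Psi(0,\nu)-\Psi(\eta,\nu)\ge c\min(\eta^2,1)$. Lemma 4(a) then gives
$$\min(\eta^2,1)\le C({\rm CE}+N^{-1}+d^2).$$
The right side tends to zero, so $N\mathsf B^2=O({\rm CE}+d^2)$. ∎

**Proof of Theorem 2.** Since $\zeta\le\beta$ and $\zeta\le2(q+1)$, we have $d^2\le h^\zeta$.

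(a) Suppose that ${\rm CE}=o(n^{-\zeta/(1+\zeta)})$ along a subsequence. Theorem 1(b) gives $N^{-1}=O({\rm CE})$, so $hn^{1/(1+\zeta)}\to\infty$. It follows that ${\rm CE}$ and $N^{-1}$ are both $o(h^\zeta)$. Theorem 1(b) now yields
$$\mathsf M=o(h^\zeta),\qquad\mathsf B^2\le CN^{-1}({\rm CE}+d^2)=o(h^{2\zeta}),$$
which contradicts Lemma 2.

(b) With $h=n^{-1/(1+\zeta)}$, we have $N^{-1}\asymp h^\zeta$. Insert the weights of Lemma 3 in Theorem 1(a). ∎

**Proof of Theorem 3.** By Lemma 1, some $Q$ of degree $p+1$ satisfies (6) with $\lambda=1$. As shown after (8), there is a smooth $\psi_0>0$ with
$$\tfrac12\int_D(\mathcal K^2\psi_0+Q^2/\psi_0)\chi<Q(0).$$
We may take $\psi_0$ to be a polynomial that is positive on $\mathbb R$. To do so, approximate $\sqrt{\psi_0}$ uniformly on $[-3,3]$ by a polynomial, square it, and add a small constant.

Let $\psi=\psi_0+(2u/3)^J$, where $J\ge\max(\deg\psi_0,2p+4)$ is even. As $J\to\infty$, both $\int\mathcal K^2(2u/3)^J$ and $\int_{|u|>2}Q^2/\psi$ tend to zero. Fix $J$ so large that
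$$\tfrac12\int_D(\mathcal K^2\psi+Q^2/\psi)<Q(0).\tag{18}$$

If $\beta\le p+1$, the claim follows from Theorem 2(a), with $\zeta=\beta<J$. Otherwise $d\le h^{p+1}$. Suppose that ${\rm CE}=o(n^{-J/(1+J)})$ along a subsequence. As in the previous proof, ${\rm CE}=o(h^J)$, and therefore $\mathsf M=o(h^J)$ and $\mathsf B=o(h^{p+1})$.

On the original scale, $\psi$ has $\gamma$-norm $O(h^{-J})$ and $Q$ has $\beta$-norm $O(h^{-p-1})$. Hence $\langle A^2\psi\rangle\to\int_D\mathcal K^2\psi$ and $\langle AQ\rangle\to Q(0)$. Since $Q^2/\psi=O(u^{-2})$ at infinity, (1) also gives $\langle Q^2/\psi\rangle\to\int_DQ^2/\psi$. Passing to the limit in
$$\langle AQ\rangle\le\tfrac12\langle A^2\psi+Q^2/\psi\rangle$$
contradicts (18). ∎
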